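# A short proof of the fundamental duality formula of convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a proper convex function on a product $X\times Z$ of separated locally convex spaces, with $\Phi(\cdot,0)\not\equiv\infty$. Zălinescu listed seven constraint qualifications, each of which gives $\inf\Phi(\cdot,0)=\max\,(-\Phi^*(0,\cdot))$. We prove all seven cases, with unchanged hypotheses, from one averaging argument, one dyadic approximation and one separation. No open mapping theorem and no continuity or subdifferentiability theorem for convex functions is invoked.

## 1. Introduction

In 1999 Zălinescu [16, Theorem 3] collected seven conditions on a proper convex perturbation function $\Phi$, each sufficient for the duality formula

$$\inf\{\Phi(x,0)\mid x\in X\}=\max\{-\Phi^*(0,z^*)\mid z^*\in Z^*\}. \tag{1}$$

The other duality formulae of that paper are derived from this one. For instance, $\Phi(x,z)=f(x)+g(Ax-z)$ turns (1) into the Fenchel–Rockafellar formula.

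The proof in [16] goes through the marginal function $h(z)=\inf_x\Phi(x,z)$ and its continuity at the origin relative to the span of its domain. The three substantial cases rest on three different earlier results, taken from [14], [15] and [5].

The purpose of this note is to give a short and complete proof by asking for less. It is enough to know that the projection of *some* sublevel set of $\Phi$ has *some* interior point, relative to the span of the projected domain. Such a point is found in Section 3, either by averaging or by a recursion which serves the lower semicontinuous and the convex series hypotheses together. A single separation then gives (1) in Section 4. The techniques are classical; their sources, and a comparison with earlier proofs, are given in the remarks.

## 2. Notation and interiority notions

Throughout, $X$ and $Z$ are real separated locally convex spaces, $\Phi:X\times Z\to\mathbf R\cup\{\infty\}$ is convex, and

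$$D=\Pr\nolimits_Z(\operatorname{dom}\Phi),\qquad Z_0=\operatorname{span}D,\qquad B_\lambda=\{z\in Z\mid \exists x\in X,\ \Phi(x,z)\le\lambda\}\quad(\lambda\in\mathbf R).$$

We always assume that $0\in D$. The sets $B_\lambda$ are convex, they increase with $\lambda$, and their union is $D$. By the definition of the conjugate,

$$-\Phi^*(0,z^*)=\inf\{\Phi(x,z)-\langle z,z^*\rangle\mid x\in X,\ z\in Z\}. \tag{2}$$

We use the terminology of [16]. Thus $0\in{}^iD$ means that $D$ is absorbing in $Z_0$. If in addition $Z_0$ is closed we write $0\in{}^{ic}D$, and if in addition $Z_0$ is barreled we write $0\in{}^{ib}D$. Here *barreled* means that all closed convex absorbing sets are neighborhoods of $0$.

The sets $\{0\}$ and $D$ are *united* when no closed hyperplane separates them properly. Since $0\in D$, this says:

$$\text{every } z^*\in Z^* \text{ with } z^*\le0 \text{ on } D \text{ vanishes on } Z_0. \tag{3}$$

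Clearly (3) holds when $0\in{}^iD$.

A proper convex function $f$ on $Z$ is *quasi-continuous* if $L=\operatorname{aff}(\operatorname{dom}f)$ is closed and of finite codimension, $\operatorname{dom}f$ has nonempty interior in $L$, and $f|_L$ is continuous on that interior.

Finally, *condition* (Hx) for $\operatorname{epi}\Phi$ is the following. Let $(x_n,z_n,t_n)\in\operatorname{epi}\Phi$ and $\alpha_n\ge0$ with $\sum\alpha_n=1$. If $\sum\alpha_n(z_n,t_n)$ converges to $(z,t)$ and the partial sums of $\sum\alpha_nx_n$ are Cauchy, then the latter converge to some $x$, and $\Phi(x,z)\le t$.

The proof uses only three outside facts.

* **(A)** (Hahn–Banach.) If a convex subset of a locally convex space has nonempty interior and does not contain $0$, then some nonzero continuous linear functional is $\le0$ on it. A continuous linear functional on a subspace extends to one on the whole space.
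* **(B)** If $M$ is a closed linear subspace of $Z_0$ and $d_1,\dots,d_k$ is a basis of $Z_0$ modulo $M$, then $(u,t)\mapsto u+\sum t_id_i$ is a homeomorphism of $M\times\mathbf R^k$ onto $Z_0$. (The coordinates $t_i$ are continuous because they factor through the separated finite-dimensional space $Z_0/M$.)
* **(C)** (Baire.) A Fréchet space is barreled.

## 3. Interiority criteria

PROPOSITION 1. *Let $M$ be a closed linear subspace of finite codimension in $Z_0$. Suppose that some $B_\mu$ contains a set $a+O$, where $O$ is a nonempty open subset of $M$. Then some $B_\lambda$ has nonempty interior in $Z_0$.*

PROOF. Since $D$ spans $Z_0$, it contains a basis $d_1,\dots,d_k$ of $Z_0$ modulo $M$. Take $\lambda\ge\mu$ so large that $0,d_1,\dots,d_k\in B_\lambda$. By convexity $B_\lambda$ contains

$$\frac1{k+1}\bigl(a+O+(0,1)d_1+\dots+(0,1)d_k\bigr),$$

and this set is open in $Z_0$ by (B). ∎

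PROPOSITION 2. *Let $X$ be metrizable and $0\in{}^{ib}D$. Suppose that either*

(a) *$X$ is complete and $\Phi$ is lower semicontinuous, or*

(b) *$Z$ is metrizable and $\operatorname{epi}\Phi$ satisfies* (Hx).

*Then $B_\lambda$ is a neighborhood of $0$ in $Z_0$ for every real $\lambda>\inf\Phi(\cdot,0)$.*

PROOF. A translation in $X$ preserves the hypotheses and the set $B_\lambda$, so we may assume that $\Phi(0,0)<\lambda$. Let $C=\{(x,z)\mid\Phi(x,z)\le\lambda\}$. Let $(U_n)_{n\ge1}$ be a decreasing base of closed convex neighborhoods of $0$ in $X$. In case (b) let $(V_n)$ be such a base in $Z_0$; in case (a) let $V_n=Z_0$. Put

$$C_n=2^{-n}\bigl(C\cap(U_n\times V_n)\bigr),\qquad W_n=\overline{\Pr\nolimits_Z(C_n)}\quad(\text{closure in }Z_0).$$

Then $W_n\subset V_n$. Also $C_1+\dots+C_n\subset C$, because $C$ is convex and contains the origin.

*Each $W_n$ is a neighborhood of $0$ in $Z_0$.* Given $z\in Z_0$, choose $\varepsilon>0$ and $x\in X$ with $p=(x,\varepsilon z)\in\operatorname{dom}\Phi$. For all small $t>0$ we have $tp\in U_n\times V_n$ and

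$$\Phi(tp)\le(1-t)\Phi(0,0)+t\Phi(p)\le\lambda,$$

whence $2^{-n}t\varepsilon z\in W_n$. So the closed convex set $W_n$ is absorbing in the barreled space $Z_0$, and the claim follows.

*It remains to show that $W_1\subset B_\lambda$.* If $w\in W_n$, its neighborhood $w-W_{n+1}$ meets $\Pr_Z(C_n)$. In other words,

$$W_n\subset\Pr\nolimits_Z(C_n)+W_{n+1}.$$

Given $z\in W_1$, we can therefore choose successively $(x_n,z_n)\in C_n$ such that

$$z-(z_1+\dots+z_n)\in W_{n+1}\qquad(n\ge1). \tag{4}$$

The sums $s_n=x_1+\dots+x_n$ form a Cauchy sequence, since $s_q-s_n\in\sum_{k=n+1}^q2^{-k}U_n\subset U_n$ for $q>n$.

In case (a), $(s_n)$ has a limit $x$. Let $U\times V$ be a neighborhood of $(x,z)$ and choose $n$ with $s_n+U_{n+1}\subset U$. By (4) there is $(x',z')\in C_{n+1}$ with $z_1+\dots+z_n+z'\in V$. The point $(s_n+x',\,z_1+\dots+z_n+z')$ lies in $U\times V$ and in $C_1+\dots+C_{n+1}\subset C$. As $C$ is closed, $(x,z)\in C$.

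In case (b), (4) and $W_{n+1}\subset V_{n+1}$ give $z=\sum z_n$. Condition (Hx), applied to the points $(2^nx_n,2^nz_n,\lambda)\in\operatorname{epi}\Phi$ with weights $2^{-n}$, yields $x$ with $(x,z)\in C$.

In both cases $z\in B_\lambda$. ∎

REMARK 1. The recursion (4) is the successive approximation of Banach and Schauder [2]. Its use for convex sets goes back to Lifshits [6] and Jameson [4], and for convex multifunctions to Ursescu [13] and Robinson [8]. Keeping the remainder both in the closure of the next image and in a basic neighborhood is a device found in Simons [12, Theorem 20], which sharpens a lemma of Rodrigues and Simons [10]. The conclusion of Proposition 2 is known, through the open mapping theorems of Ursescu [13] and Simons [11] (see [17, Section 1.3]). Proposition 1 replaces the theorem of Joly and Laurent on the quasi-continuity of marginal functions [5, Proposition 1.7.4], of which it is the elementary part.

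## 4. The fundamental duality formula

THEOREM 3 (Zălinescu [16, Theorem 3]). *Let $X,Z$ be separated locally convex spaces and let $\Phi$ be a proper convex function on $X\times Z$ with $0\in D$. Then* (1) *holds under any one of the following conditions:*

(i) *$B_{\lambda_0}$ is a neighborhood of $0$ in $Z_0$ for some $\lambda_0\in\mathbf R$;*

(ii) *for some $x_0\in X$, the function $\Phi(x_0,\cdot)$ is finite and continuous at $0$;*

(iii) *$\dim Z_0<\infty$ and $0\in{}^iD$;*

(iv) *$X$ is a Fréchet space, $\Phi$ is lower semicontinuous and $0\in{}^{ib}D$;*

(v) *$X$ and $Z$ are metrizable, $\operatorname{epi}\Phi$ satisfies* (Hx) *and $0\in{}^{ib}D$;*

(vi) *$X$ and $Z$ are Fréchet spaces, $\Phi$ is lower semicontinuous and $0\in{}^{ic}D$;*

(vii) *$\Phi(x_0,\cdot)$ is quasi-continuous for some $x_0\in X$, and $\{0\}$ and $D$ are united.*

PROOF. In every case some $B_\lambda$ has nonempty interior in $Z_0$:

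* Under (i) this is assumed, and (ii) gives (i) with $\lambda_0=\Phi(x_0,0)+1$.
* Under (iii) apply Proposition 1 with $a=0$ and $M=O=\{0\}$.
* Under (iv) or (v) apply Proposition 2. By (C), (vi) is a special case of (iv).
* Under (vii) let $L=\operatorname{aff}(\operatorname{dom}\Phi(x_0,\cdot))\subset Z_0$, and let $a$ be a point where $\Phi(x_0,\cdot)|_L$ is finite and continuous. Then $\Phi(x_0,\cdot)$ is bounded above near $a$ in $L$, and Proposition 1 applies with $M=L-a$.

Moreover (3) holds: it is assumed in (vii), and $0\in{}^iD$ in the other cases.

Let $m=\inf\Phi(\cdot,0)<\infty$. By (2), $-\Phi^*(0,z^*)\le m$ for every $z^*\in Z^*$. This proves (1) if $m=-\infty$, so let $m\in\mathbf R$. The convex set

$$E=\{(z,t)\in Z_0\times\mathbf R\mid\exists x\in X,\ \Phi(x,z)<m+t\}$$

does not contain $(0,0)$. It has nonempty interior in $Z_0\times\mathbf R$, since it contains $B_\lambda\times(\lambda-m,\infty)$. By (A) there are $z^*\in Z^*$ and $\beta\in\mathbf R$, with $(z^*|_{Z_0},\beta)\ne(0,0)$, such that

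$$\langle z,z^*\rangle\le\beta t\qquad\text{for all }(z,t)\in E.$$

Letting $t\to\infty$ shows that $\beta\ge0$. If $\beta=0$, then $z^*\le0$ on $D$, so $z^*|_{Z_0}=0$ by (3), a contradiction. After rescaling we may thus take $\beta=1$. For $(x,z)\in\operatorname{dom}\Phi$, let $t$ decrease to $\Phi(x,z)-m$. We obtain

$$\Phi(x,z)-\langle z,z^*\rangle\ge m.$$

By (2), $-\Phi^*(0,z^*)\ge m$, and (1) follows. ∎

REMARK 2. The perturbation approach is developed in Rockafellar [9]. Conditions (iv) and (v) originate in [14] and [15], and Banach space forms of (vi) appear in [9], [8] and [1]. Condition (vii) is due to Joly and Laurent [5] for lower semicontinuous $\Phi$, and to Moussaoui and Volle [7] in general. A full history is in [16, Remark 2]. Separating a point from the projected epigraph is the classical multiplier argument. The exclusion of a vertical hyperplane by a condition like (3) occurs, for example, in Boţ and Csetnek [3, Theorem 10].

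REMARK 3. The other proofs of the whole theorem known to us are those of [16] and [17, Theorem 2.7.1]. Compared with them, the proof above makes three savings.

1. Conditions (iv) and (v) are treated there by two separate theorems, which in [17] are the open mapping theorems of Ursescu and Simons. Here they share one construction and differ only in the choice of $V_n$ and the passage to the limit.
2. For (vii), the proof in [16] shows that $h$ is quasi-continuous, separates once to place $0$ in the relative interior of $D$, and then applies a subdifferentiability theorem. Here the position of the interior point is irrelevant. Proposition 1 and the final separation replace all three steps.
3. The passage from local boundedness of $h$ to continuity, and from continuity to subdifferentiability, is not needed in any case.

There are also direct proofs of special cases. Attouch and Brézis [1] treat sums of lower semicontinuous functions on a Banach space using the Banach–Dieudonné–Krein–Šmulian theorem. Closest to the present argument is Simons [12, Theorem 7, Lemma 19 and Theorem 20], who also works with images of sublevel sets. He obtains the multiplier from a sandwich theorem and the weights of the series from Baire's theorem. His interiority theorem does not need local convexity, but it requires lower semicontinuity and a complete metrizable $Z_0$. It therefore does not cover (iv), (v) or (vii) in full.

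REMARK 4. Successive approximation has been reduced to one use, but not eliminated. Some step of this strength is to be expected, because case (vi) already yields Banach's inverse mapping theorem. Indeed, let $T:X\to Z$ be a continuous linear bijection of Banach spaces and let $x^*\in X^*$. Put $\Phi(x,z)=\langle x,x^*\rangle$ if $z=Tx$, and $\Phi(x,z)=\infty$ otherwise. Formula (1) provides $z^*\in Z^*$ with $x^*=z^*\circ T$. Hence $T^{-1}$ is weakly continuous, and so it is bounded by the uniform boundedness principle.
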